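# Robust Input-to-State Stabilization of Unknown, Slowly Varying Linear Systems without Prior Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output feedback scheme is constructed which knows only the numbers of inputs and outputs. It gives an input-to-state stability estimate, without bias term, for the state and input of every stabilizable and detectable discrete-time linear system. The estimate remains valid globally if the parameters drift slowly and jump rarely within any compact set of such systems, and if small nonlinear unmodeled dynamics with exponentially fading memory are present. How slow, rare and small depends on the set and the memory, which the controller does not know. Up to a system-dependent constant, the gain can be any $\mathcal K_\infty$ function $\varphi$ with $\varphi(s)/s\to\infty$ at zero and at infinity. Past disturbances receive exponentially decaying weights after a delay that grows arbitrarily slowly with time. The scheme is time-varying and combines switching with a receding horizon descent. We also show that neither a linear gain nor a continuous controller is possible for all such systems.

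## I. Introduction

Ebenbauer, Pfitz and Yu [1] proposed a receding horizon learning scheme for unknown linear systems that are merely stabilizable and detectable. They proved convergence to zero for undisturbed time-invariant systems, given a bound on the order and a boundedness assumption on the gains generated online. They viewed linear systems as a test for the local control of unknown nonlinear systems, and named robustness as an open direction. This leads to a basic question. Can one controller, with no prior bounds, give every such system the robustness that a model-based design has: Lyapunov stability, small states under small disturbances, and tolerance of unmodeled dynamics and slow parameter changes?

Robustness has been a central difficulty of adaptive control since [2]. Earlier results fall roughly into three groups.

The first group needs almost no prior information but concerns undisturbed systems. A search through a dense set of compensators gives convergence [3], and the switching method of [4] was extended in [5] to give Lyapunov stability.

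The second group obtains strong robustness from a known uncertainty set. Examples are finite $\ell_2$-gain switching [6], supervisory control of time-varying systems [7], and online control of misspecified, fully actuated systems [8]. The conclusions closest to ours are the convolution bounds of Miller [9]. They cover parameter variations and unmodeled dynamics, for a known convex compact set of coprime models of known order.

The third group allows disturbances and unbounded parameter sets. For relative degree one, minimum phase systems, [10] gives robustness margins that may shrink as the disturbance grows. Nonlinear gain bounds for multiple model designs are developed in [11]. Practical stability estimates for state feedback with matched uncertainty are given in [12].

We answer the question affirmatively. The contributions are as follows.

1. One controller yields an input-to-state stability (ISS) estimate [13] for every stabilizable and detectable system. It uses no bound on the order, the parameters or the disturbances.
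2. Every compact set of such systems has a positive margin for parameter drift, rare jumps and unmodeled dynamics with fading memory. The margin does not depend on the size of the initial state or the disturbances, and it causes no residual error (Theorem 3).
3. The gain can be arbitrarily close to linear. It cannot be linear, and the controller cannot be continuous (Theorem 4).
4. The same controller locally stabilizes every nonlinear system that is differentiable at its equilibrium, the origin, and has a stabilizable and detectable linearization (Corollary 1).

To the best of our knowledge, no earlier controller has the first two properties. The second does not follow from the first by a small gain argument, since $C\varphi(\varepsilon s)<s$ fails for very small and very large $s$, whatever $\varepsilon>0$ is.

The enumeration of candidate controllers and their rejection by a decay test come from [3]–[6]. From [1] we take the idea of planning with an input-output predictor and a model-independent terminal requirement. We do not analyze the algorithm of [1] itself. Our construction is an existence proof, and its constants are far too large for practical use.

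## II. Problem Statement

We use maximum norms and the induced matrix norms. Consider

$$
z(k+1)=F_kz(k)+G_kv(k)+d_1(k),\qquad y(k)=H_kz(k)+d_2(k) \tag{1}
$$

with $z(k)\in\mathbb R^n$, $v(k)\in\mathbb R^q$, $y(k)\in\mathbb R^p$ and $k\in\mathbb N$. Write $P_k=(F_k,G_k,H_k)$, $d=(d_1,d_2)$ and $w=(y,v)$. Let $\mathcal P$ be a compact set of stabilizable and detectable triples of order $n$, let $\kappa\in(0,1)$, and let $\varepsilon>0$.

**Assumption 1.** $P_k\in\mathcal P$ for all $k$. Call $k$ a *jump* if $\|P_{k+1}-P_k\|>\varepsilon$. Any two jumps are at least $1/\varepsilon$ steps apart.

**Assumption 2.** For some nonnegative sequence $\delta$,

$$
|d(k)|\le\delta(k)+\varepsilon\sum_{i=0}^k\kappa^{k-i}\big(|z(i)|+|v(i)|\big).
$$

Here $\delta$ bounds the exogenous disturbance, and the sum bounds unmodeled dynamics, which may be nonlinear and time-varying. A fixed stabilizable and detectable system with an arbitrary disturbance satisfies both assumptions for every $\varepsilon$, with $\delta=|d|$.

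The designer chooses two functions:

- a function $\varphi\in\mathcal K_\infty$ with $\varphi(s)/s\to\infty$ as $s\to0$ and as $s\to\infty$, for example $s(1+|\ln s|)$;
- a nondecreasing unbounded function $N:\mathbb N\to\mathbb N$.

We seek a controller, depending only on $p,q,\varphi,N$, such that

$$
|z(k)|+|v(k)|\le C\varphi(e(k)),\qquad
e(k)=\max\Big\{\lambda^k|z(0)|,\ \max_{i\le k}\lambda^{(k-N(k)-i)_+}\delta(i)\Big\} \tag{2}
$$

whenever $\varepsilon$ is small enough. The constants $C$, $\lambda<1$ and the admissible $\varepsilon$ may depend on $\mathcal P$ and $\kappa$. Decreasing $N$ strengthens (2), so we assume $N(k)\le k/2$ and $N(k+1)\le N(k)+1$.

We proceed in three steps. Section III gives a switching scheme that works when the signals are very small or very large. Section IV gives a descent scheme that prevents them from remaining at an intermediate size. Section V combines the two. Limitations and nonlinear systems are treated in Section VI, and the proofs are collected in the Appendix.

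## III. A Switching Scheme for Small and Large Signals

### A. Problem Setup

Define $g(0)=\infty$ and

$$
g(s)=2+\inf_{t>0}\Big(\ln\big(1+\varphi(t)/t\big)+|\ln(s/t)|\Big),\qquad s>0.
$$

This function is 1-Lipschitz in $\ln s$ and tends to infinity as $s\to0$ and as $s\to\infty$. By a *gain* we mean a function $\psi_\ell(s)=s(\ell+g(s))^\ell$, $\ell\ge1$, with $\psi_\ell(0)=0$.

Let $a^+=2^{a^{10}}$. The numbers $4,4^+,4^{++},\dots$ are called *ranks*. Each rank $a$ has a forgetting factor $\rho_a=2^{-1/a}$ and a *level*

$$
L_a(0)=0,\qquad L_a(k+1)=\max\{\rho_aL_a(k),|w(k)|\}.
$$

Thus $L_a\le L_b$ if $a\le b$.

Fix a list of *candidates*

$$
\xi(k+1)=A_c\xi(k)+B_cy(k),\qquad u_c(k)=C_c\xi(k),\qquad c=1,2,\dots,
$$

in which every such controller with rational coefficients, of any order, occurs infinitely often.

**Attempt of rank $a$.** Let $s$ be the value of $L_a$ when the attempt begins. The candidates $c=1,\dots,a$ are tried in turn. Candidate $c$ is started with $\xi(t)=0$ at the current time $t$. At $k=t,t+1,\dots$ it is subjected to the test

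$$
\max\{L_a(k),|u_c(k)|\}\le a^{2c}\rho_a^{k-t}s. \tag{3}
$$

- If (3) fails, the next candidate starts at the same time $k$. If $c=a$, the attempt ends instead.
- If (3) holds and $k=t+a^7$, the attempt ends with a *success*.
- Otherwise $v(k)=u_c(k)$ is applied.

An attempt supplies between $1$ and $a^8$ inputs.

**Switching rule.** A time is *free* if no attempt is in progress or one has just ended. At a free time $k$, start an attempt of the largest rank $a$ satisfying the following conditions.

1. The switching scheme has been running throughout $[k-a^4,k)$, and no input in this interval came from an attempt of rank at least $a$.
2. $L_a(k)>\rho_a^{a^4/2}L_a(k-a^4)$.
3. $g(L_a(k))\ge a^+$.

If there is no such rank, apply $v(k)=0$.

**Remark 1.** Condition 3 reserves high ranks for extreme signal sizes, which keeps the gain close to linear. Condition 2 suppresses a high rank as long as lower ranks produce decay. This prevents high gains from sustaining themselves through the unmodeled dynamics.

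### B. Results

**Lemma 1.**
a) Every gain $\psi$ is of class $\mathcal K_\infty$, and satisfies $\psi(s)\ge s$ and $t^2\psi(s)\le\psi(ts)$ for $0\le t\le1$.
b) Constant multiples, maxima and compositions of gains are bounded by gains. Every gain is bounded by a multiple of $\varphi$.
c) There is a gain $\psi$ such that $0<s\le g(s)r$ implies $g(s)s\le\psi(r)$.

For a rank $a$, we abbreviate

$$
L=L_a,\quad\rho=\rho_a,\quad\mu=2^{-1/(3a^9)},\quad
E(k)=\max\Big\{\mu^k|z(0)|,\ \max_{i\le k}\mu^{k-i}\delta(i)\Big\}.
$$

We also put

$$
m(k)=\sum_{i<k}\kappa^{k-i}\big(|z(i)|+|v(i)|\big),\qquad X(k)=|z(k)|+m(k).
$$

**Lemma 2.** Given $\mathcal P$ and $\kappa$, there are a constant $C_0$ and a rank $a$ such that, for all sufficiently small $\varepsilon$, Assumptions 1 and 2 imply the following.

a) For every input sequence,

$$
X(k)\le C_0\max\{L(k),E(k)\}, \tag{4}
$$

$$
L(k+1)\le a\max\{L(k),|v(k)|,E(k)\}. \tag{5}
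$$

b) Suppose an attempt of rank $a$ starts at $t$ and runs to its end $t'$, with $E\le2^{-a^6}L(t)$ on $[t,t']$. Then $L(t')\le a^{2a}2^{-a^6}L(t)$.

From now on, $a$ denotes this rank, and Assumptions 1 and 2 hold with $\varepsilon$ small enough for Lemma 2. The rank $a$ is used only in the analysis. Put $\Gamma=2^{a^8}$.

**Theorem 1.** There is a gain $\psi$, depending only on $a$ and $g$, with the following property. Let the switching scheme be started at $t_0$ and supply the inputs on $[t_0,k)$. Let $D$ be a sequence on $[t_0,k]$ with

$$
D(i)\ge E(i),\qquad D(i+1)\ge\mu D(i),\qquad D(i+1)\ge L(i)\ \text{ if } g(L(i))<a^+ .
$$

Then

$$
L(k)\le\max\{\Gamma\mu^{3(k-t_0)}L(t_0),\ \psi(D(k))\}. \tag{6}
$$

The last condition on $D$ is active only while $L$ lies in a compact subset of $(0,\infty)$. There the required rank is forbidden, and the trajectory may be trapped.

## IV. A Receding Horizon Descent Scheme

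### A. Problem Setup

Larger and larger inputs cannot be used to leave such a trap, because the same data could come from a stable system with bounded noise. We use linearity instead. A bounded trajectory, multiplied by a slowly decreasing ramp, is almost a trajectory, and a small feedback correction makes it exact. So the trap itself shows that the origin can be approached with signals of about the size already observed.

A *predictor* $\theta$ of order $n_\theta$ is a recursion

$$
\hat y(k)=\sum_{i=1}^{n_\theta}\big(\Theta_i\hat y(k-i)+\Theta_i'v(k-i)\big),
$$

initialized with measured data. Fix a list $(\theta_c,h_c)$, $c\ge1$, of pairs consisting of a rational predictor and an integer that is at least its order. Each such pair occurs infinitely often, and $h_c\le c$.

At time $k$, for a pair $(\theta,h)$ and a *budget* $\sigma$, consider the quadratic program

$$
\begin{aligned}
\min\ &\sum_{i=0}^{2h^2-1}v_i^\top v_i\\
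\text{s.t. }&\max\{|v_i|,|\hat y_i|\}\le2\sigma,&&0\le i<h^2,\\
&\max\{|v_i|,|\hat y_i|\}\le1/h,&&h^2\le i<2h^2.
\end{aligned} \tag{7}
$$

Here $\hat y_i$ is the prediction of $y(k+i)$ from the data before $k$ and the planned inputs.

**Trial $(j,c)$, $c\le j$.** A trial lasts $5j^3$ steps. Let $t$ be its first time, and let $(\theta,h)=(\theta_c,h_c)$. Put

$$
k_r=t+2j+2h^2r,\qquad\sigma_r=\max_{t+j\le k<k_r}|w(k)|.
$$

At the times $k_0,\dots,k_{h-1}$, check whether $1/h\le\sigma_r\le h$ and (7) is feasible with $\sigma=\sigma_r$. At the first time at which both hold, the solution is *launched*: the switching scheme is stopped and the planned inputs are applied.

This *execution* ends after $2h^2$ steps, or at time $k+1$ as soon as $|y(k)|>3\sigma$. The switching scheme is then started afresh. The levels are never reset.

A trial launches at most once and otherwise only observes. Its execution ends at least $j$ steps before the next trial begins. *Group $j$* consists of the consecutive trials $(j,1),\dots,(j,j)$.

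### B. Results

**Theorem 2.** Let $S_1\ge1$ and $\beta\in(0,1)$. For every sufficiently large $j$ there is $\varepsilon_1>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose $E\le\varepsilon_1$ during a group $j$. Suppose also that $L\le S_1$ from the beginning of each of its trials until that trial launches or ends. Then the group contains a trial with $1/h\le\beta$ for which

a) $\sigma_0<1/h$, or

b) a plan is launched and $L\le\beta$ at the end of its execution.

## V. The Overall Scheme

A *cycle of index $i$* consists of the groups $1,\dots,i$ and has length $\Lambda_i=5\sum_{j\le i}j^4$. Time is divided into consecutive cycles. A cycle beginning at $t$ gets the largest index $i$ with $3\Lambda_i\le N(t)$, or index 1 if there is none. The indices are nondecreasing and tend to infinity.

The switching scheme starts at time 0 and supplies the input except during executions. Each $v(k)$ depends only on data before $k$, so the closed loop is well defined.

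**Theorem 3.** The overall scheme, which depends only on $p,q,\varphi,N$, has the following property. For every $n$, every compact set $\mathcal P$ of stabilizable and detectable triples of order $n$, and every $\kappa\in(0,1)$, there are $\varepsilon>0$, $C>0$ and $\lambda\in(0,1)$ such that (2) holds for all $k$, all initial states, and all parameter sequences and disturbances satisfying Assumptions 1 and 2.

**Remark 2.** Estimate (2) contains the ISS estimate

$$
|z(k)|+|v(k)|\le C\varphi(\lambda^k|z(0)|)+C\varphi\big(\sup\nolimits_i\delta(i)\big).
$$

It also gives $\limsup_k(|z(k)|+|v(k)|)\le C\varphi(\limsup_k\delta(k))$. In particular, the state converges to zero if $\delta$ does, although drift, jumps and unmodeled dynamics may persist. For $\delta=0$ and $\varphi(s)=s(1+|\ln s|)$, the convergence is exponential. These statements concern $z$ and $v$. The controller has a clock and unbounded memory, and is initialized as described.

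## VI. Limitations and Nonlinear Systems

### A. Linear systems

Let $(F,G,H)$ be stabilizable and detectable. Choose $\alpha\ge3$ outside the spectrum of $F$, and let $\mathbf e_1$ be the first unit vector. For $b>0$, the undisturbed system

$$
\begin{aligned}
z(k+1)&=Fz(k)+Gv(k),\\
\zeta(k+1)&=\alpha\zeta(k)+bv_1(k),\\
y(k)&=Hz(k)+\zeta(k)\mathbf e_1
\end{aligned} \tag{8}
$$

is stabilizable and detectable by the Hautus test.

**Theorem 4.** Consider any deterministic causal controller. Suppose there is a function $\gamma:(0,\infty)\to(0,\infty)$ such that its closed loop with $(F,G,H)$ satisfies $\sup|v|\le\gamma(s)$ whenever $z(0)=0$, $d_1=0$ and $\sup|d_2|\le s$. Then, for all sufficiently small $b$, its closed loop with (8) has the following properties.

a) If $\limsup_{s\to\infty}\gamma(s)/s<\infty$, there is an unbounded solution.

b) If $\limsup_{s\to0}\gamma(s)/s<\infty$, the origin is not Lyapunov stable.

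c) If each map $(y(0),\dots,y(k))\mapsto v(k)$ is continuous, the plant state admits no $\mathcal{KL}$ bound in terms of its initial value.

Hence Theorem 3 fails for every deterministic controller if $\varphi(s)/s$ is bounded near zero or near infinity. It fails for every continuous controller whatever $\varphi$ is, even with unlimited memory.

### B. Nonlinear systems

**Corollary 1.** Apply the overall scheme to

$$
z(k+1)=f_1(z(k),v(k))+d_1(k),\qquad y(k)=f_2(z(k))+d_2(k).
$$

a) Suppose $f_1,f_2$ vanish and are differentiable at the origin, with a stabilizable and detectable linearization. Then (2) holds with $\delta=|d|$, provided $|z(0)|$ and $\sup|d|$ are small enough.

b) Suppose $(f_1,f_2)$ differs from a stabilizable and detectable linear system by a locally bounded term that is $o(|z|+|v|)$ at infinity. Then (2) holds globally with $\delta=|d|+C'$ for some constant $C'$.

Both parts apply to the robot arm simulated in [1]. Its state is measured, its only nonlinearity is a sine, and both of the relevant linear systems are controllable. This gives local asymptotic stability and global boundedness for that example, but not global convergence.

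## VII. Conclusion and Outlook

Stabilizability and detectability suffice for input-to-state stabilization of an unknown linear system, with a positive margin for parameter variations and unmodeled dynamics. The price is a slightly superlinear gain and a discontinuous controller, and both are unavoidable.

We have not shown that the delay $N(k)$ is necessary. It is open whether it can be replaced by a system-dependent constant. It would also be valuable to replace the enumerations by an estimator such as that of [1], and to obtain realistic margins. Large transients cannot be excluded in general [14].

## Appendix: Proofs

The letter $C$ denotes constants that may change from line to line. They do not depend on the trajectory, on time, or on $\varepsilon$ once it is small enough.

### A. Proof of Lemma 1

a) As a function of $\ln s$, the function $\ln\psi_\ell(s)$ has difference quotients between $2/(\ell+2)$ and $2$. Also $\ell+g\ge1$.

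b) We have $\psi_{\ell+1}\ge2\psi_\ell$. The Lipschitz property of $g$ gives $\ell+g(\psi_\ell(s))\le(1+\ell)(\ell+g(s))$, so $\psi_\ell\circ\psi_\ell\le(1+\ell)^\ell\psi_{2\ell}$. The last claim holds because $g(s)\le2+\ln(1+\varphi(s)/s)$ and $\varphi(s)/s$ is bounded away from zero.

c) If $s>r$, then

$$
s/r\le g(r)+\ln(s/r)\le g(r)+s/(2r).
$$

Thus $s\le2\psi_1(r)$, which also holds if $s\le r$. Now use $g(s)s\le\psi_1(s)$ and b). ∎

### B. Proof of Lemma 2

Every $P\in\mathcal P$ admits an output injection $J$ with $F-JH$ Schur stable. It also admits a stabilizing observer-based controller, and hence a stabilizing candidate. Exponential bounds are locally uniform around a Schur matrix. By compactness, finitely many injections and candidates suffice, and the resulting matrices $\Phi$ satisfy $\|\Phi^t\|\le M\lambda_0^t$ with common $M$ and $\lambda_0\in(\kappa,1)$.

The norm $|x|_\Phi=\sup_t\lambda_0^{-t}|\Phi^tx|$ lies between $|x|$ and $M|x|$, and $\Phi$ contracts it by $\lambda_0$. Fix $\lambda_0<\lambda_1<\lambda_2<\lambda_3<1$, and consider only ranks with $\rho\ge\lambda_3$. Then also $\mu\ge\lambda_3$.

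On an interval of length $T$ without jumps, freeze the parameters at their first value. The frozen system has a disturbance bounded by

$$
\delta(k)+C\varepsilon(T+1)\big(X(k)+|v(k)|\big). \tag{9}
$$

Recall that $m(k+1)=\kappa(m(k)+|z(k)|+|v(k)|)$.

a) Take $\Phi=F-JH$ and $V=|z|_\Phi+\gamma_0m$, where $\gamma_0=(\lambda_1-\lambda_0)/2$. If $\varepsilon(T+1)$ is small, then

$$
V(k+1)\le\lambda_1V(k)+C(|w(k)|+\delta(k)).
$$

On such an interval, starting at $t$, we obtain

$$
X(k)\le C_1\Big(\lambda_1^{k-t}X(t)+\sum_{i=t}^{k-1}\lambda_1^{k-1-i}(|w(i)|+\delta(i))\Big),
$$

with $C_1\ge1$ independent of $T$. If the interval contains one jump, the same holds with $C_1^2$.

Choose $T$ with $C_1^2\lambda_1^T\le\lambda_2^T$, and then $\varepsilon$ small. Concatenating intervals gives

$$
X(k)\le C\Big(\lambda_2^k|z(0)|+\sum_{i<k}\lambda_2^{k-1-i}(|w(i)|+\delta(i))\Big).
$$

This implies (4), with $C_0$ independent of $a$. The output equation then gives (5) for every sufficiently large $a$.

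b) Suppose the candidate assigned to the frozen system is started at time $\tau$. Let $\Phi$ be the closed-loop matrix, and put $V=|(z,\xi)|_\Phi+\gamma_1m$ with a small fixed $\gamma_1>0$. If $\varepsilon a^8$ is small, (9) gives $V(k+1)\le\lambda_1V(k)+C\delta(k)$. Together with (4) at time $\tau$, this yields

$$
\max\{L(k),|u_c(k)|\}\le C_2\max\Big\{\rho^{k-\tau}L(\tau),\ \max_{[\tau,k]}E\Big\} \tag{10}
$$

during its run, with $C_2$ independent of $a$.

Choose $a\ge C_2$ so large that (5) holds and that $1,\dots,a$ splits into two consecutive parts, each containing all of the finitely many candidates needed. Then take $\varepsilon$ so small that (10) applies and an attempt contains at most one jump.

Let $s=L(t)$, and suppose the attempt has no success. By (3), (5) and induction, candidate $c$ starts with $L\le a^{2c-1}s$. One of the two parts is run without a jump. Freeze the system at the beginning of that part, and let $c$ be its assigned candidate in that part. By (10) and $E\le\rho^{a^7}s$, this candidate passes every test (3), a contradiction.

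Hence the attempt succeeds, and its last test gives the claim. ∎

### C. Proof of Theorem 1

**Step 1. Ranks up to $a$.** Suppose no input on a subinterval $[t,k)$ comes from a rank above $a$. We claim

$$
L(k)\le\Gamma\max\{\mu^{3(k-t)}L(t),D(k)\}. \tag{11}
$$

An input from a rank $b<a$ satisfies $|v(i)|\le b^{2b}2^{b^8}L(i)\le aL(i)$. Outside attempts of rank $a$, (5) therefore gives

$$
L(i+1)\le a^2\max\{L(i),D(i)\}. \tag{12}
$$

During an attempt of any rank $b\ge a$ with initial level $s$, (3) and (5) give

$$
L(i+1)\le a\max\{b^{2b}s,D(i)\}. \tag{13}
$$

First let $t$ not lie strictly inside an attempt of rank $a$. Let $t_1$ be the earlier of the next start of such an attempt and the first free time at or after $t+a^4$. Attempts of lower rank last at most $a$ steps, so $t_1\le t+a^4+a$. We define a *block* $[t,t']$, and write $D^*$ for the maximum of $D$ on it. If no attempt of rank $a$ starts at $t_1<k$, condition 1 holds there, so condition 2 or 3 fails. This leaves three cases.

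- *Condition 2 fails.* Put $t'=t_1$. By (12),
$$
L(t')\le2^{-a^3/2}a^{2a}\max\{L(t),D^*\}\le\tfrac12\max\{L(t),D^*\}.
$$
- *Condition 3 fails.* Put $t'=t_1+1$. Then $L(t_1)\le D(t')$, so $L(t')\le a^2D^*$.
- *An attempt of rank $a$ starts.* Let $t'$ be its end. By (12), its initial level satisfies $s\le a^{2a^4+2a}\max\{L(t),D^*\}$. If $D^*\le2^{-a^6}s$, Lemma 2b gives $L(t')\le\frac12\max\{L(t),D^*\}$. Otherwise (13) gives $L(t')\le2^{a^7}D^*$.

A block has length at most $a^9$. Hence $\mu^{3(t'-t)}\ge1/2$ and $D^*\le2D(t')$. In all cases,

$$
L(t')\le\max\{\mu^{3(t'-t)}L(t),\ 2^{a^7+1}D(t')\}.
$$

At any time $i$ of a block, complete or not, (12) and (13) give

$$
L(i)\le2^{a^6}\max\{\mu^{3(i-t)}L(t),D(i)\}.
$$

If $t$ lies strictly inside an attempt of rank $a$, its initial level is at most $2^{a^7}L(t)$. By (13), the last display then holds until the attempt ends, with $2^{2a^7+1}$ in place of $2^{a^6}$.

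Concatenating this initial piece and the subsequent blocks proves (11), since $2a^7+1+a^6\le a^8$.

**Step 2. Higher ranks.** Consider an attempt of rank $b>a$ starting at $t$, with $s=L_b(t)$. We claim that, at all times $i$ from its start to its end,

$$
ab^{2b}s\le b^+D(i)\qquad\text{and}\qquad L(i)\le b^+D(i). \tag{14}
$$

We use induction over these attempts in their temporal order. Put $\tau=t-b^4$. By condition 1, only ranks below $b$ act on $[\tau,t)$. During those above $a$, the induction hypothesis gives $L\le bD$. Applying (11) between them gives

$$
L(i)\le\Gamma\max\{\mu^{3(i-\tau)}L(\tau),\ bD(i)\},\qquad\tau\le i\le t.
$$

We have $\Gamma\le b$, $\mu^3\le\rho_b$, $|w(i-1)|\le L(i)$ and $L(\tau)\le L_b(\tau)$. Therefore

$$
s\le\max\{b\rho_b^{b^4}L_b(\tau),\ b^22^{b^4}D(t)\}.
$$

Since $b\rho_b^{b^4/2}\le1$, condition 2 shows that $s$ exceeds the first term. Thus $s\le b^22^{b^4}D(t)$.

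During the attempt, $D(t)\le2^{b^8}D(i)$. Moreover $b^{2b+3}2^{b^4+b^8}\le b^+$. This proves the first part of (14), and (13) gives the second.

**Step 3. Conclusion.** By condition 3, $b^+\le g(s)$. Hence (14) and (13) give

$$
s\le g(s)D(i),\qquad L(i)\le\max\{g(s)s,\ 2aD(i)\}.
$$

By Lemma 1, $L(i)\le\psi'(D(i))$ during every attempt of rank above $a$, with one gain $\psi'$ for all of them.

If no such attempt acts on $[t_0,k)$, (11) gives (6). Otherwise apply (11) from the last time $t\le k$ for which $v(t-1)$ came from such an attempt. Lemma 1a gives $\mu^{3(k-t)}\psi'(D(t))\le\psi'(D(k))$, and (6) follows. ∎

### D. Proof of Theorem 2

**Step 1. Choices for one system.** Fix $P=(F,G,H)\in\mathcal P$ and a matrix $K$ with $F+GK$ Schur stable. Put

$$
C_P=C_0\max\{\|K\|,\|H\|\}\sum_{i\ge0}\|(F+GK)^i\|.
$$

Choose an integer $h\ge\max\{n,S_1,4C_PS_1,2/\beta\}$ with

$$
(3/2)^h>hS_1,\qquad3S_1\rho^{h^2}\le\beta .
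$$

By the Cayley–Hamilton theorem, $P$ has an exact predictor $\theta^*$ of order $n$. Let $\eta\in(0,1)$, and let $\theta$ be a rational predictor within $\eta$ of $\theta^*$. Consider a trial with the pair $(\theta,h)$ during which $\|P_k-P\|$, $E(k)$ and $\varepsilon$ are at most $\eta$.

While $L$ and $|v|$ are at most $3S_1$, (4) shows that the trajectory satisfies the equations of $P$ with a disturbance of size $O(\eta)$. Any sequence bounded by $3S_1$ that satisfies these equations with such a disturbance obeys the recursion of $\theta$ up to $O(\eta)$. Over $2h^2$ steps, its prediction errors are therefore $O(\eta)$, with a constant that does not depend on $\eta$ or $j$. Choose $\eta=\eta_P$ so that these errors are at most $1/(4h)$.

**Step 2. The trial launches if $\sigma_0\ge1/h$.** Suppose it does not. Then $1/h\le\sigma_0\le\dots\le\sigma_h\le S_1$, so $\sigma_{r+1}\le\frac32\sigma_r$ for some $r<h$.

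Denote the actual signals at time $k_r+i$ by $z_i^\circ,v_i^\circ,y_i^\circ$. For $i<2h^2$, the inputs and outputs are bounded by $\frac32\sigma_r$. By (4), the states are bounded by $C_0S_1$. Put $\omega_i=(1-i/h^2)_+$ and

$$
x_0=0,\qquad x_{i+1}=(F+GK)x_i+(\omega_i-\omega_{i+1})z_{i+1}^\circ .
$$

Define

$$
z_i=\omega_iz_i^\circ+x_i,\qquad v_i=\omega_iv_i^\circ+Kx_i,\qquad y_i=\omega_iy_i^\circ+Hx_i .
$$

Then $z_0=z_0^\circ$ and $z_{i+1}=\omega_iz_{i+1}^\circ+(F+GK)x_i$. So this sequence continues the actual past. It satisfies the equations of $P$ with the original $O(\eta)$ disturbance multiplied by $\omega_i$. Moreover,

$$
|Kx_i|,\ |Hx_i|\le C_PS_1/h^2\le1/(4h)\le\sigma_r/4 .
$$

Thus $|v_i|$ and $|y_i|$ are at most $\frac74\sigma_r$, and at most $1/(4h)$ for $i\ge h^2$. By Step 1, the inputs $v_i$ are feasible for (7) at $k_r$. Since $1/h\le\sigma_r\le h$, the trial launches, a contradiction.

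**Step 3. Execution.** At the launch, $L\le S_1$ and $\sigma\le S_1$. By induction over time, Step 1 applies throughout the execution and gives $|y|\le2\sigma+1/(4h)\le3\sigma$. The execution therefore runs for all $2h^2$ steps. Its last $h^2$ samples are at most $2/h$. At its end,

$$
L\le\max\{2/h,\ 3S_1\rho^{h^2}\}\le\beta .
$$

**Step 4. Compactness.** Cover $\mathcal P$ by finitely many balls with centers $P$ and radii $\eta_P/2$. Let $\varepsilon_1$ be the least of the corresponding $\eta_P$. For large $j$, group $j$ splits into two consecutive parts, each containing all of the corresponding pairs $(\theta,h)$.

If $5j^4\varepsilon\le\varepsilon_1/2$, one part contains no jump. During that part the parameters stay within $\eta_P$ of one center $P$. Steps 1–3 apply to the trial of that center. ∎

### E. Proof of Theorem 3

Choose $S\ge1$ such that $g(s)<a^+$ implies $1/S\le s\le S$. Let $\nu\in(0,1/S]$, to be fixed in Step 2.

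**Step 1. An estimate across executions.** Let $t_0$ be 0 or the end of an execution. For $k\ge t_0$, define

$$
B(k)=\max\Big\{E(k),\ \mu^{k-t_0}L(t_0),\ \max_{t_0\le i<k,\ L(i)\ge\nu}S\mu^{k-1-i}\Big\}.
$$

Let $R(k)$ be the maximum of $\sigma\mu^{(k-t')_+}$ over the executions launched in $[t_0,k)$, where $\sigma$ is the budget and $t'$ the end. Empty maxima are zero. We claim that

$$
L(k)\le\psi(\max\{B(k),R(k)\}) \tag{15}
$$

for a gain $\psi$ independent of $t_0$ and $\nu$.

The sequence $D=\max\{B,R\}$ satisfies the hypotheses of Theorem 1. For an execution launched at $t$ and ending at $t'$, (5) and the stopping rule give

$$
L(k)\le\max\{2a\mu^{3(k-t)}L(t),\ 3aD(k)\},\qquad t<k\le t'.
$$

So an estimate of the form (6), with one gain $\psi'$, holds on each execution and on each interval between executions. Iterating it and using $L(t_0)\le D(t_0)$ yields

$$
L(k)\le\max_{t_0\le i\le k}\Gamma^{2J(i,k)+1}\mu^{3(k-i)}\psi'(D(i)),
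$$

where $J(i,k)$ counts the trials meeting $[i,k]$.

For any $M$, a cycle contains at most $M^2$ trials of length at most $M$, and the cycle lengths tend to infinity. Hence $J(i,k)=o(k-i)$ as $k-i\to\infty$, uniformly in $i$. It follows that $\Gamma^{2J(i,k)+1}\mu^{k-i}$ is bounded. By Lemma 1a, $\mu^{2(k-i)}\psi'(D(i))\le\psi'(D(k))$. This proves (15).

**Step 2. Budgets and constants.** Let $C_\mu=\sup_jj\mu^j$. An execution in group $j$ has budget at most $j$, and ends at least $j$ steps before the next trial. Hence, from the beginning $t$ of any trial until it launches or ends,

$$
R(k)\le C_\mu\mu^{k-t}. \tag{16}
$$

Choose $j_0$ such that $\psi(C_\mu\mu^j)<1/j$ for all $j\ge j_0$.

For an execution in group $j$, choose a time $k_\sigma>t+j$, no later than its launch, with $\sigma=|w(k_\sigma-1)|$. Then $1/j\le\sigma\le L(k_\sigma)$. For executions launched at or after $t_0$, (15) and (16) give

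$$
\sigma\le\psi(B(k_\sigma))\qquad\text{if }j\ge j_0 . \tag{17}
$$

Now fix the remaining constants in the following order.

1. Put $\nu=\min\{1/S,1/j_0\}$, and choose $\beta\in(0,1)$ with $\psi(\psi(\beta))<\nu$. In particular, $\beta<\nu$.
2. Put $S_1=\psi(\max\{S,C_\mu\})$.
3. Choose $j_1$ large enough for Theorem 2 and for
$$
S_1\rho^{j_1/2}<\nu,\qquad S\mu^{j_1/2-1}\le\beta,\qquad C_\mu\mu^{j_1}\le\beta. \tag{18}
$$
4. Choose $\varepsilon_1\le\beta$ and $\varepsilon$ according to Theorem 2 for $j=j_1$.

**Step 3. Small levels persist.** Let $t_0\le t_1\le\tau$, where no execution is in progress at $t_1$ unless it is launched then. Suppose that

- $B(t_1)\le\beta$ and $R(t_1)\le\beta$;
- $E\le\beta$ on $[t_1,\tau]$;
- every execution launched at or after $t_1$ has $k_\sigma>t_1$.

We show by induction that $L<\nu$ on $[t_1,\tau]$.

Assume $L<\nu$ on $[t_1,k)$. Then $B\le\beta$ on $[t_1,k]$. An execution launched in $[t_1,k)$ satisfies

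$$
1/j\le\sigma\le L(k_\sigma)<\nu\le1/j_0.
$$

So (17) applies and gives $\sigma\le\psi(\beta)$. Thus $R(k)\le\psi(\beta)$, and (15) gives $L(k)\le\psi(\psi(\beta))<\nu$.

**Step 4. A level of at least $\nu$ has a recent cause.** Let $\Lambda(k)$ be the length of the cycle containing $k$. For $r=2,3$, let $E_r(k)$ be the maximum of $E$ over the times in $[k-r\Lambda(k),k]$. Since $\Lambda$ is nondecreasing, $E_r(k+1)\ge\mu E_r(k)$. We claim that, for some $\varepsilon_2>0$,

$$
L(\tau)\ge\nu\quad\Longrightarrow\quad E_2(\tau)\ge\varepsilon_2 . \tag{19}
$$

Let $\tau_0$ be the end of the first cycle of index at least $j_1$. If $\tau\le\tau_0$ and $L(\tau)\ge\nu$, Step 3 with $t_0=t_1=0$ shows that $E$ exceeds $\beta$ somewhere on $[0,\tau]$. Hence $E(\tau)\ge\mu^{\tau_0}\beta$.

Now let $\tau>\tau_0$ and $E_2(\tau)\le\varepsilon_1$. The preceding cycle lies in $[\tau-2\Lambda(\tau),\tau]$ and contains a group $j_1$. With $t_0=0$, we have $B\le S$ there. By (15) and (16), the hypotheses of Theorem 2 hold. Consider the trial provided by that theorem, and let $t$ be its beginning.

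In case a), keep $t_0=0$ and put $t_1=t+2j_1$. We have $|w|<1/h\le\beta$ on $[t+j_1,t_1)$. By (18), $L<\nu$ on $[t+3j_1/2,t_1]$. Then (16) and (18) give $B(t_1),R(t_1)\le\beta$. If this trial launches later, its budget exceeds $\sigma_0$, so $k_\sigma>t_1$.

In case b), let $t_0=t_1$ be the end of the execution. Then $B(t_1)\le\beta$ and $R(t_1)=0$.

In both cases, executions of later trials have $k_\sigma>t_1$, and Step 3 gives $L(\tau)<\nu$. This proves (19) with $\varepsilon_2=\min\{\varepsilon_1,\mu^{\tau_0}\beta\}$.

**Step 5. Conclusion.** Take $t_0=0$ and $\lambda=\sqrt\mu$. By (19), $B(k)\le CE_2(k)$.

For an execution with $j\ge j_0$, (17) gives $\sigma\le\psi(CE_2(k_\sigma))$. The same bound holds if $j<j_0$, because then $\sigma\le j_0$ and $L(k_\sigma)\ge\nu$, so that (19) applies. At every time $i$ of the execution, $E_2(k_\sigma)\le E_3(i)$.

For large $k$ we have $3\Lambda(k)\le N(k)\le k/2$, and hence $E_3(k)\le e(k)$. For the finitely many other $k$, $E_3(k)\le\mu^{-k}E(k)\le Ce(k)$. Also $e(k+1)\ge\lambda e(k)$. Lemma 1a therefore gives

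$$
R(k)\le\max_{i\le k}\lambda^{2(k-i)}\psi(Ce(i))\le\psi(Ce(k)).
$$

By (15) and Lemma 1b, $L(k)\le C\varphi(e(k))$. Then (4) gives the bound on $z(k)$.

Finally, $|v(k)|\le L(k+1)$. Replacing $d$ and $\delta$ by zero after time $k$ preserves the assumptions and does not change $v(k)$. After this replacement $e(k+1)\le e(k)$, because $k-N(k)$ is nondecreasing. This gives the bound on $v(k)$. ∎

### F. Proof of Theorem 4

Let $z(0)=0$ and $\zeta(0)=s$. For the system $(F,G,H)$, the signal $\zeta\mathbf e_1$ is measurement noise. By causality,

$$
\max_{i\le k}|\zeta(i)|\le r\quad\Longrightarrow\quad|\zeta(k+1)|\ge3|\zeta(k)|-b\gamma(r). \tag{20}
$$

a) For small $b$, we have $b\gamma(r)\le r$ for all large $r$. If $s$ is large, (20) shows that $|\zeta|$ at least doubles in every step.

b) For small $b$, we have $b\gamma(r)\le r$ on some interval $(0,r_0]$. For every $s\in(0,r_0]$, $|\zeta|$ at least doubles in each step until it exceeds $r_0$.

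c) Let $b\gamma(1)\le1$, and suppose a $\mathcal{KL}$ bound holds. Let $U$ be the set of $s\in[0,1]$ for which $|\zeta(k)|\le1$ for all $k$. Each $\zeta(k)$ is continuous in $s$, so $U$ is closed. It contains 0, and by (20) it does not contain 1.

For $s\in U$, (20) forces $|\zeta(k)|\le2/3$ for all $k$. The $\mathcal{KL}$ bound provides $k_0$ such that $|\zeta(k)|\le1$ for all $k\ge k_0$ and all $s\in[0,1]$. Hence

$$
U=\{s\in[0,1]:|\zeta(k)|<1\text{ for }k\le k_0\},
$$

which is relatively open. This contradicts the connectedness of $[0,1]$. ∎

### G. Proof of Corollary 1

Apply Theorem 3 with $\kappa=1/2$ to the set consisting of the given linear system, and let $\varepsilon$ be the resulting margin.

a) On some ball around the origin, the nonlinear remainders are at most $\varepsilon(|z|+|v|)$. Replace them by zero outside this ball. The modified system satisfies Assumption 2 with $\delta=|d|$. For small data, (2) keeps its solution inside the ball, where it agrees with the original system.

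b) The remainders are globally bounded by $C'+\varepsilon(|z|+|v|)$ for some $C'$. Hence Assumption 2 holds with $\delta=|d|+C'$. ∎
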